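# A short proof of the structure of the weighted Tchebycheff weight set decomposition for multiobjective discrete optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted Tchebycheff scalarization assigns to each image of a multiobjective problem the set of weights for which that image is optimal. For finitely many images and a utopia reference point, Helfrich, Perini, Halffmann, Boland and Ruzika described the convexity properties, intersections, polytopal subdivisions and dimensions of these sets. This article gives a shorter, self-contained proof of their results under the same assumptions. One monotonicity argument yields all of the convexity properties, and one convex piecewise linear function yields the subdivision. The dimension statements follow from an exact formula: a nonempty component has dimension $p-\tau$, where $p$ is the number of objectives and $\tau$ is a transversal number read off from the images.

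## 1 Introduction

When several objectives compete, an optimization problem usually has many reasonable solutions, and it is natural to ask which preferences lead to which of them. We study this question for the multiobjective discrete optimization problem

$$\min\{f(x)=(f_1(x),\dots,f_p(x))^\top : x\in X\},$$

where $p\ge2$ and $X$ is finite and nonempty. Only the set of *images* $Y:=f(X)$ will matter.

We write $y\leqq z$ if $y_i\le z_i$ for all $i$, and $y<z$ if $y_i<z_i$ for all $i$. The nonnegative and the positive orthant are $\mathbb R^p_{\geqq}$ and $\mathbb R^p_>$. An image $z$ is *nondominated* if no other image satisfies $y\leqq z$, and *weakly nondominated* if no image satisfies $y<z$. These images form the sets $Y_N$ and $Y_{wN}$.

Given a reference point $s$ and a weight $\lambda$ in the *weight set*

$$\Lambda:=\{\lambda\in\mathbb R^p_{\geqq}:\lambda_1+\dots+\lambda_p=1\},$$

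the weighted Tchebycheff scalarization minimizes $\max_i\lambda_i|y_i-s_i|$ over $Y$. The weights for which a given image is optimal form its *weight set component*. Every nondominated image can be reached in this way if $s$ is a *utopia point*, that is, if $s<y$ for all $y\in Y$ [13]. The components, however, need not be convex, and they may overlap in sets of full dimension [7].

### 1.1 Related work

For the weighted sum scalarization, the components are polytopes that meet in common faces, see Przybylski et al. [11]. For the Tchebycheff scalarization, Ralphs et al. [12] treat two objectives, and Bozkurt et al. [2] write the components as unions of polytopes. The general theory is due to Helfrich et al. [7], whose definitions we use. Perini et al. [10] compute the decomposition for three objectives, and Helfrich, Prinz and Ruzika [8] study its analogue for weighted $p$-norms. We know of no other proof of the theory in [7] as a whole.

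Our tools have precedents. Emmerich [5, 6] divides weights by scalarization values to turn the integral R2 indicator into a weighted volume determined by boxes with corners $(1/y_1,\dots,1/y_p)$. We use the same boxes, but exploit their order instead of their volume. Componentwise maxima are a basic operation of tropical convexity, which Comăneci and Joswig [3] use to study closely related Voronoi diagrams. Acharya et al. [1, Lemma 11] derive star-shapedness of Funk Voronoi cells from the triangle inequality. Applied to the positive orthant, this already gives a short argument for star-shapedness of a whole component, restricted to positive weights. That lemma does not address convexity along the segments considered below.

Obtaining a subdivision from an envelope of linear functions is classical [4, 14]. Finally, the sets of tied coordinates in our dimension formula also occur in the description of the corners of the search region. See Joswig and Loho [9, Lemma 14], who also discuss the connection with hypergraph transversals.

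### 1.2 Our contribution

The main result of [7] is a structure theorem spread over several propositions. For finite $Y$ and a utopia reference point, it has four parts.

| Part | Statement | In [7] | Here |
|---|---|---|---|
| Convexity | Nonempty components and their $p$ dimensional components are star-shaped about an explicit weight. Components are convex along segments from a vertex of $\Lambda$. | 2.11, 2.12, 2.14 | 2.3, 2.5 |
| Intersections | An intersection of components is the component of the componentwise maximum. | 3.3, 3.4 | 3.1 |
| Subdivision | Explicit polytopes give compatible polytopal subdivisions of the components. | 4.1, 4.3, 4.4, 4.6, 4.7 | 4.1, 4.2 |
| Dimension | Nondominated images have full-dimensional components and are characterized by their dimensional components. Dominating images bound the dimension otherwise. | 5.2, 5.6, 5.8 | 5.2, 5.3 |

We prove all four parts, including weights with zero entries. Apart from elementary facts about convex sets and faces of polytopes, we use no outside result.

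The largest saving is in Sect. 2. In [7], the convexity properties take three proofs: a computation with maximizing indices, a case analysis for changing one entry of a weight, and a rescaling argument with a separate limit at the vertices of $\Lambda$. Lemma 2.4 replaces all three by one chain of inequalities. Section 3 condenses the argument of [7] for intersections. In Sect. 4, we identify the polytopes of [7] as the regions on which a maximum of linear functions is attained, so that one valid inequality cuts out each pairwise intersection. In Sect. 5, one formula gives all the dimension statements. It also proves that the bound of [7] is exact, which is asserted there without a proof of the lower bound.

## 2 Foundations

This section fixes the notation and proves the convexity properties. A set $S$ is *star-shaped about* $c\in S$ if it contains the segment $[c,x]$ for every $x\in S$.

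**Assumption 1** The reference point is a utopia point. After a translation, $s=0$ and $Y\subseteq\mathbb R^p_>$.

For $w\in\mathbb R^p_{\geqq}$ and $y\in\mathbb R^p_>$, put

$$\|y\|^w:=\max_i w_iy_i,\qquad \varphi(w):=\min_{y\in Y}\|y\|^w=\min_{y\in Y_N}\|y\|^w. \tag{2.1}$$

The two minima agree because every image lies above a nondominated one. Both $\|y\|^w$ and $\varphi(w)$ are continuous, positively homogeneous and nondecreasing in $w$. For $w\ne0$, let $\pi(w):=w/\sum_iw_i\in\Lambda$.

To cover intersections as well, we define components for all points of $Y^\uparrow:=Y+\mathbb R^p_{\geqq}$. Every $z\in Y^\uparrow$ satisfies $\|z\|^w\ge\varphi(w)$, so adding $z$ to $Y$ would not change $\varphi$. We call $z$ weakly nondominated if no $y\in Y$ satisfies $y<z$.

**Definition 2.1** The *weight set component* of $z\in Y^\uparrow$ and its *$i$th dimensional component* are

$$\Lambda(z):=\{\lambda\in\Lambda:\|z\|^\lambda\le\varphi(\lambda)\},\qquad \Lambda(z,i):=\{\lambda\in\Lambda(z):\lambda_iz_i=\|z\|^\lambda\}.$$

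**Definition 2.2** For $z\in Y^\uparrow$, let $z^{-1}:=(1/z_1,\dots,1/z_p)^\top$. The *kernel weight* of $z$ is $\lambda(z):=\pi(z^{-1})$, and the *box* of $z$ is

$$B(z):=\{w\in\mathbb R^p_{\geqq}:\|z\|^w\le1\}=\{w:0\leqq w\leqq z^{-1}\}.$$

We first record some basic facts, with their usual proof [7, 13].

**Proposition 2.3**

1. *The components $\Lambda(y)$, $y\in Y_N$, cover $\Lambda$. Each $y\in Y_N$ is the only optimal image for all weights near $\lambda(y)$.*
2. *If $z\in Y^\uparrow$ is weakly nondominated, then $\bigcap_i\Lambda(z,i)=\{\lambda(z)\}$. Otherwise, $\Lambda(z)=\emptyset$.*

*Proof* The covering follows from (2.1). For $y\in Y$ and $z\in Y^\uparrow$, we have

$$\frac{\|y\|^{\lambda(z)}}{\|z\|^{\lambda(z)}}=\max_i\frac{y_i}{z_i}. \tag{2.2}$$

This ratio exceeds $1$ unless $y\leqq z$, which gives statement 1 by continuity and finiteness. The ratio is at least $1$ unless $y<z$, so $\lambda(z)\in\Lambda(z)$ if $z$ is weakly nondominated. Moreover, $\lambda(z)$ is the only weight for which all products $\lambda_iz_i$ are equal. Finally, $y<z$ implies $\|y\|^\lambda<\|z\|^\lambda$ for all $\lambda\in\Lambda$. ∎

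The convexity properties have a common cause: if we raise a weight without raising the value of $z$, then $z$ stays optimal, since no competitor improves. The next lemma raises the weight as far as a prescribed cone allows.

**Lemma 2.4** *Let $z\in Y^\uparrow$, and let $L\subseteq\mathbb R^p_{\geqq}$ be a closed convex cone that contains the componentwise maximum of any two of its points. If $\Lambda(z)\cap L\neq\emptyset$, then $B(z)\cap L$ has a greatest element $g\ne0$ with respect to $\leqq$, and $\Lambda(z)\cap L$ is star-shaped about $\pi(g)$.*

*Proof* The set $B(z)\cap L$ is compact, convex and closed under componentwise maxima. Hence a point $g$ of this set with largest coordinate sum is its greatest element.

Let $\lambda\in\Lambda(z)\cap L$ and $w:=\lambda/\|z\|^\lambda$. Then $w\in B(z)\cap L$ and $\varphi(w)\ge1$. Every $v\in[w,g]$ lies in $B(z)\cap L$ and satisfies $v\geqq w$. Thus $v\ne0$ and

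$$\|z\|^v\le1\le\varphi(w)\le\varphi(v).$$

By homogeneity, $\pi(v)\in\Lambda(z)\cap L$. As $v$ runs through $[w,g]$, the weight $\pi(v)$ runs through $[\lambda,\pi(g)]$. ∎

The segments joining the $k$th vertex of $\Lambda$ to a relative interior point of the opposite facet are the sets

$$H_{k,a}:=\{\lambda\in\Lambda:a_i\lambda_i=a_j\lambda_j\text{ for all }i,j\ne k\},\qquad a_i>0\text{ for }i\ne k.$$

**Corollary 2.5** *Let $z\in Y^\uparrow$ be weakly nondominated. Then $\Lambda(z)$ and all $\Lambda(z,i)$ are star-shaped about $\lambda(z)$, and every set $\Lambda(z)\cap H_{k,a}$ is convex.*

*Proof* An inequality $\alpha w_i\ge\beta w_j$ with $\alpha,\beta>0$ is preserved by componentwise maxima. Lemma 2.4 therefore applies to the cones

$$\mathbb R^p_{\geqq},\qquad\{w\geqq0:z_iw_i\ge z_jw_j\text{ for all }j\},\qquad\{w\geqq0:a_iw_i=a_jw_j\text{ for all }i,j\ne k\}.$$

They meet $\Lambda(z)$ in $\Lambda(z)$, $\Lambda(z,i)$ and $\Lambda(z)\cap H_{k,a}$, respectively. The first two cones contain $z^{-1}$, so $g=z^{-1}$ for them. The third intersection is an empty or star-shaped subset of a segment, and hence convex. ∎

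## 3 Intersections of components

Intersections need no separate theory, because they are components themselves. For nonempty $\bar Y\subseteq Y$, the *local nadir image* $y^N(\bar Y)\in Y^\uparrow$ is the componentwise maximum of $\bar Y$.

**Proposition 3.1** *Let $\emptyset\ne\bar Y\subseteq Y$ and $z=y^N(\bar Y)$. Then*

$$\bigcap_{y\in\bar Y}\Lambda(y)=\Lambda(z).$$

*This set is nonempty if and only if it contains $\lambda(z)$. In that case, it is star-shaped about $\lambda(z)$. Its intersection with every $H_{k,a}$ is convex.*

*Proof* Exchanging two maxima gives $\|z\|^\lambda=\max_{y\in\bar Y}\|y\|^\lambda$, which proves the identity. Now apply Proposition 2.3 and Corollary 2.5 to $z$. ∎

## 4 A common polytopal subdivision

A *polytopal complex* is a finite family of polytopes that contains all faces of its members, including the empty face, and in which any two members meet in a face of both. It is a *polytopal subdivision* of its union. We use the standard facts that intersections of faces, and faces of faces, are faces [14].

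We work with the polytopes of [7], which go back to [2]. Fix a finite set $Z=\{y^1,\dots,y^R\}$ with $Y_N\subseteq Z\subseteq Y^\uparrow$. The choices in [7] are $Z=Y_N$ and $Z=Y_{wN}$. For $I=(i_1,\dots,i_R)\in\{1,\dots,p\}^R$ and $1\le r\le R$, let

$$P_I:=\{\lambda\in\Lambda:\lambda_{i_t}y^t_{i_t}=\|y^t\|^\lambda\text{ for all }t\},\qquad P_{r,I}:=\Lambda(y^r)\cap P_I.$$

For fixed $r$, the sets $P_{r,I}$ have union $\Lambda(y^r)$, and those with $i_r=i$ have union $\Lambda(y^r,i)$. By Proposition 2.3, all of them together cover $\Lambda$.

**Proposition 4.1** *The sets $P_{r,I}$ are polytopes, and any two of them meet in a face of both.*

*Proof* Consider the linear functions

$$\ell_{r,I}(\lambda):=\lambda_{i_r}y^r_{i_r}+2\sum_{t\ne r}\lambda_{i_t}y^t_{i_t}.$$

For all $\lambda\in\Lambda$,

$$\ell_{r,I}(\lambda)\ \le\ 2\sum_t\|y^t\|^\lambda-\|y^r\|^\lambda\ \le\ 2\sum_t\|y^t\|^\lambda-\varphi(\lambda)=:h(\lambda).$$

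The first inequality is tight exactly on $P_I$, and the second exactly on $\Lambda(y^r)$. Since the sets $P_{r,I}$ cover $\Lambda$, we get $h=\max_{r,I}\ell_{r,I}$ on $\Lambda$ and

$$P_{r,I}=\{\lambda\in\Lambda:\ell_{r',I'}(\lambda)\le\ell_{r,I}(\lambda)\text{ for all }r',I'\}.$$

This is a polytope. Its intersection with $P_{r',I'}$ is the face defined by the valid inequality $\ell_{r',I'}\le\ell_{r,I}$. ∎

Let $\mathcal C$ be the family of all faces of all $P_{r,I}$. Let $\mathcal C(y^r)$ consist of the faces of the $P_{r,I}$ with $r$ fixed, and define $\mathcal C(y^r,i)$ by also requiring $i_r=i$.

**Corollary 4.2** *The family $\mathcal C$ is a polytopal subdivision of $\Lambda$. Its subcomplexes $\mathcal C(y^r)$ and $\mathcal C(y^r,i)$ subdivide $\Lambda(y^r)$ and $\Lambda(y^r,i)$. Unions and intersections of these subcomplexes subdivide the corresponding unions and intersections of components.*

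*Proof* Let $G,G'$ be faces of two polytopes $P,P'$ from Proposition 4.1, and let $Q:=P\cap P'$. Then $G\cap G'=(G\cap Q)\cap(G'\cap Q)$ is a face of $Q$, hence of $P$ and $P'$, and hence of $G$ and $G'$. So $\mathcal C$ is a complex, and so is every subfamily closed under taking faces. The unions of the stated subfamilies were identified above. Finally, if a weight lies in members $G$ and $G'$ of two subcomplexes, then it lies in $G\cap G'$, which belongs to both. ∎

## 5 The exact dimension of a component

As in [7], the dimension of a subdivided set is the largest dimension of a polytope in its subdivision. Corollary 4.2 provides a subdivision for every component, since any $z\in Y^\uparrow$ can be included in $Z$. A convex set cannot be covered by finitely many convex sets of smaller dimension. Hence the dimension of a subdivided set is also the largest dimension of a convex subset.

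**Definition 5.1** Let $z\in Y^\uparrow$ be weakly nondominated. Its *tie sets* are

$$E(y):=\{j:y_j=z_j\}\qquad\text{for }y\in Y_N\text{ with }y\leqq z.$$

A *transversal* is a set $J\subseteq\{1,\dots,p\}$ that meets every tie set. Let $\tau(z)$ be the least size of a transversal, and $\tau_i(z)$ the least size of a transversal containing $i$.

There is at least one tie set, and none is empty. Thus these numbers exist and lie between $1$ and $p$.

**Proposition 5.2** *For every weakly nondominated $z\in Y^\uparrow$ and every $i$,*

$$\dim\Lambda(z)=p-\tau(z),\qquad\dim\Lambda(z,i)=p-\tau_i(z).$$

*Proof* Let $J(\lambda):=\{j:\lambda_jz_j=\|z\|^\lambda\}$. For $J\ne\emptyset$, the set

$$F_J:=\{\lambda\in\Lambda:J\subseteq J(\lambda)\}$$

is a polytope containing $\lambda(z)$. It is the image under $\pi$ of the face $\{w\in B(z):w_jz_j=1\text{ for }j\in J\}$ of the box. These two sets have the same linear span, and neither affine hull contains $0$. Hence both have dimension $p-|J|$.

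Now compare $z$ with an image $y\in Y_N$. If $y\leqq z$, then $\lambda_jy_j\le\lambda_jz_j\le\|z\|^\lambda$, with equality throughout exactly for $j\in J(\lambda)\cap E(y)$. So $\|z\|^\lambda\le\|y\|^\lambda$ holds if and only if $J(\lambda)$ meets $E(y)$. For all other $y\in Y_N$, (2.2) gives $\|z\|^\lambda<\|y\|^\lambda$ for the weights in a small ball $U$ centered at $\lambda(z)$. Therefore

$$\bigcup_{J\text{ transversal}}(F_J\cap U)\ \subseteq\ \Lambda(z)\ \subseteq\bigcup_{J\text{ transversal}}F_J. \tag{5.1}$$

Both $F_J\cap U$ and $F_J$ are convex of dimension $p-|J|$, which proves the first formula. For the second, intersect (5.1) with $F_{\{i\}}$ and use $F_J\cap F_{\{i\}}=F_{J\cup\{i\}}$. ∎

**Corollary 5.3**

1. *If $y\in Y_N$, then $\dim\Lambda(y)=p-1$.*
2. *Let $z\in Y^\uparrow$ be weakly nondominated and $1\le l\le p$. Then $\dim\Lambda(z)\le p-1-l$ if and only if, for every set $J$ of $l$ indices, some $y\in Y_N$ satisfies $y\leqq z$ and $y_j<z_j$ for all $j\in J$.*
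3. *An image $z\in Y$ is nondominated if and only if every $\Lambda(z,i)$ has nonempty interior relative to $\Lambda$.*

*Proof* The only tie set of a nondominated image is $\{1,\dots,p\}$, which gives statement 1. The condition in statement 2 says that no set of $l$ indices is a transversal, that is, $\tau(z)\ge l+1$.

In statement 3, both sides fail if $z\notin Y_{wN}$. Otherwise, $\Lambda(z,i)$ has nonempty interior exactly when $\tau_i(z)=1$, that is, when $i$ lies in every tie set. This holds for all $i$ exactly when every $y\in Y_N$ with $y\leqq z$ equals $z$, which means $z\in Y_N$. ∎

By Proposition 3.1, a nonempty intersection $\bigcap_{y\in\bar Y}\Lambda(y)$ has dimension $p-\tau(y^N(\bar Y))$. For two images, this is the quantity on which the adjacency notions of [7] are based.

**Example 5.4** Let $Y_N=\{(3,1,2),(2,1,3),(2,2,2),(1,2,3)\}$. Proposition 5.2 recovers the three dimensions of [7, Example 5.7].

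| $z$ | Tie sets | $\tau(z)$ | $\dim\Lambda(z)$ |
|---|---|---|---|
| $(3,2,2)$ | $\{1,3\},\{2,3\}$ | 1 | 2 |
| $(2,3,3)$ | $\{1,3\},\{1\},\{3\}$ | 2 | 1 |
| $(3,2,3)$ | $\{1\},\{3\},\{2\},\{2,3\}$ | 3 | 0 |

## 6 Conclusion

For finitely many images and a utopia reference point, the structure theory of [7] follows from four observations. An optimal image stays optimal when the weight is raised without changing its value. The value of a componentwise maximum is the maximum of the values. The polytopes of the subdivision come from one convex function. Near a kernel weight, optimality depends only on which coordinates attain the maximum.

The first two observations do not use finiteness. With an infimum over $Y$ in the definition of $\varphi$, Lemma 2.4, Corollary 2.5 and Proposition 3.1 hold with the same proofs for every nonempty $Y\subseteq\mathbb R^p_>$. The arguments for the subdivision and the dimension do use finiteness.
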